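\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tep}{\tilde{\varepsilon}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Mh}{\widehat{M}}

\title{A quadratic law for the entrainment of planar waves by weak
localized stimuli in adaptive neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortical waves that lock to moving or flashing inputs are a candidate
mechanism for the perception of real and apparent motion. Asymptotic theory
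on a line predicts that the range of entrainable speeds is proportional to
the input amplitude $\ep$. Here, we show that a different law holds on a
two-dimensional sheet. We consider a neural field with synaptic depression
and a Heaviside firing rate, any advancing plane front or pulse that crosses
threshold transversally and is spectrally stable, and a weak, continuous,
localized stimulus that moves or hops periodically in the direction of the
wave. The phase of the wave then obeys a differential equation of order one
half. We prove that this equation is accurate uniformly for all time as
$\ep\to0$, whenever its solution loses the stimulus or locks at a
nondegenerate lag. It follows that the range of entrainment has width
proportional to $\ep^2$, with an explicit and asymptotically sharp constant.
At fixed scaled speeds below that of the wave or above this range, the
stimulus is lost. At almost every scaled speed in between, a stimulus that
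starts far enough back bends the wave into a locked Mach wedge. We verify
the hypotheses for all fast advancing fronts away from their fold when the
kernel is the planar counterpart of the exponential, and for fronts and
pulses with general excitatory kernels when depression is slow.
\end{abstract}

\noindent\textbf{Keywords:} neural field, planar waves, entrainment,
apparent motion, synaptic depression

\section{Introduction}

Sensory stimuli evoke waves of activity that travel across the cortical
surface \citep{Muller2018}. In visual cortex, waves evoked by successive
flashes interact in a way that appears to support the percept of one moving
object \citep{Chemla2019}. A wave can represent the position of such an
object only if it adopts the object's speed. It is therefore important to
know which speeds an input of given strength can impose.

Neural field models make this question tractable. Stimulus-locked waves have
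been constructed on a line \citep{Folias2005,Ermentrout2010} and recently on
delay-coupled rings \citep{Parks2026}, and the shift caused by a weak input
can be computed from an adjoint null vector \citep{Kilpatrick2012}.
\citet{Shaw2023} developed this approach for fronts and pulses in a network
with synaptic depression. They formally reduced the dynamics to an ordinary
differential equation for the position of the wave. For persistent and for
flashing inputs of amplitude $\ep$, it predicts that the stimulus speed $v$
may exceed the natural wavespeed $c$ by an amount proportional to $\ep$.
They also suggested extending the analysis to planar fields.

The extension is needed because a visual object covers only a small part of
the cortical sheet. An input that advances one part of a wavefront must drag
the rest along. Slow deformations of a front obey a viscous Hamilton--Jacobi
equation \citep{Kuramoto1984}, as \citet{deRijk2026} proved for small
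bounded perturbations in unforced reaction--diffusion systems. The
Cole--Hopf transformation turns a localized source in that equation into a
Schr\"odinger potential. Its bound state explains the faceting of interfaces
by columnar defects \citep{Wolf1990} and the weak pacemakers constructed in
oscillatory media by \citet{Kollar2007} and \citet{Jaramillo2016}. Related
work constructs corners in almost planar interfaces \citep{Haragus2006} and
proves the stability of source defects under small localized perturbations
\citep{Beck2018}. We borrow the bound state mechanism from this literature.
Entrainment raises two further difficulties. The strength of the source
depends on the unknown lag between wave and stimulus, and an entrained wave
moves arbitrarily far from the plane wave it started as. We must follow it
for infinite time, in a nonsmooth model in which depression destroys the
usual comparison principle.

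Here, we do so for a Heaviside firing rate, for any advancing plane wave
that crosses threshold transversally and is spectrally stable, and for
continuous localized stimuli that move or hop periodically in the direction
of the wave. We fix the scaled speed offset $\sigma=\ep^{-2}(1/c-1/v)\neq0$
and let $\ep\to0$. The phase equation is then of order one half.
Theorem~\ref{thm:phase} shows that it is accurate uniformly in time whenever
its solution escapes from the stimulus or locks nondegenerately.
Theorem~\ref{thm:law} identifies the range of entrainment as an explicit
interval $0<\sigma<\sigma_*$. The stimulus is lost if $\sigma<0$ or
$\sigma>\sigma_*$. It captures the wave for almost every $\sigma$ in between,
provided it starts far enough back. Thus the admissible excess speed is
quadratic in the stimulus strength, and the entrained wave is a wedge whose
angle encodes the speed of the object.

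\section{Planar neural field model with synaptic depression}

We pose the model of \citet{Shaw2023} on the plane. The voltage $u$ and
synaptic efficacy $q$ at $x=(x_1,x_2)\in\RR^2$ satisfy
\begin{equation}\label{model}
u_t=-u+w*\big(qH(u-\theta)\big)+\ep I(x,t),\qquad
\tau_q q_t=1-q-\beta qH(u-\theta),
\end{equation}
where $H$ is the Heaviside function and $\theta,\beta,\tau_q>0$. We write
$\gamma=1/(1+\beta)$ and $\mu=1/(\gamma\tau_q)$. Solutions are bounded Borel
functions that satisfy the time-integrated equations at every $x$. The
weight kernel is radial, may change sign, and obeys
\begin{equation}\label{kernel}
|w(z)|\le C|z|^{-1/2}e^{-3b|z|}\qquad\text{for some } b>0.
\end{equation}
An example is the Bessel kernel $w(z)=K_0(|z|)/(2\pi)$. Its integral over
$z_2$ is $\frac12e^{-|z_1|}$, so its plane waves are exactly the waves of
\citet{Shaw2023}.

The stimulus is described by a continuous real function $S(x,r)$, the input
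at $x$ when the object is at $re_1=(r,0)$. We assume that, for some
$\ell,R>0$,
\begin{equation}\label{stim}
S(x+\ell e_1,r+\ell)=S(x,r),\qquad S(x,r)=0\ \text{ if }|x-re_1|\ge R .
\end{equation}
Persistent motion corresponds to $S=S_0(x-re_1)$. Apparent motion with hops
of length $\ell$ corresponds to $S=\sum_kS_0(x-k\ell e_1)S_1(r-k\ell)$. No
sign condition is imposed. The object appears at time zero and moves at
speed $v$:
\begin{equation}\label{input}
I(x,t)=S\big(x,v(t+s_0)\big)H(t),\qquad \frac1c-\frac1v=\sigma\ep^2 .
\end{equation}
Here $c$ is the speed of the wave, and $s_0$ is the time by which the wave
initially lags the object. Throughout, $S$, $s_0$ and $\sigma\ne0$ are
fixed, constants $C$ do not depend on $\ep$, and $o(1)$ refers to $\ep\to0$.

\section{Traveling Wave Solutions}

We describe waves by their threshold crossing times, as is customary for
spiking networks \citep{Bressloff2000}. Each site crosses threshold $n=1$
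times in a front and $n=2$ times in a pulse. A rested site that is active
during $(T_1,T_2)$, with $T_2=\infty$ for a front, contributes to the
voltage of its neighbors in proportion to
\[
a(t;T)=H(t-T_1)\int_{T_1}^{\min(t,T_2)}e^{-(t-r)}Q(r-T_1)\,dr,\qquad
Q(r)=\gamma+(1-\gamma)e^{-\mu r}.
\]
This function is Lipschitz. Its gradient is Lipschitz on each of the regions
$t<T_1$, $T_1<t<T_2$ and $t>T_2$. A plane wave of speed $c>0$ has crossing
times $x_1/c+\Delta_i$, $1\le i\le n$, where $\Delta_1=0$ and
$\Delta_2=\Delta$ is the duration of the pulse. With $\bD=(\Delta_i)_i$, its
voltage is $U(t-x_1/c)$, where
\[
U(s)=\int w(z)\,a(s+z_1/c;\bD)\,dz .
\]

For a deformed wave, define $\eta:\RR^2\to\RR^n$ by declaring that the site
$x-c\Delta_ie_1$ makes its $i$th crossing at time $x_1/c-\eta_i(x)$. With
this labeling $x_1/c$ is the unperturbed time of both crossings, so $x_1$
plays the role of time. The recurrent input at the crossing is
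\begin{equation}\label{V}
V_i(\eta)(x)=\int w(z)\,a\big(\Delta_i+z_1/c;\bD-d(z)\big)dz,\quad
d_j(z)=\eta_j\big(x-z+c(\Delta_j-\Delta_i)e_1\big)-\eta_i(x).
\end{equation}
We write $V(\eta)=\theta\one-M\eta+N(\eta)$, where $\one$ is the vector of
ones and the linear part is
\[
(M\eta)_i=U'(\Delta_i)\eta_i-\sum_jm_{ij}*\eta_j,\qquad
m_{ij}(z)=w\big(z+c(\Delta_j-\Delta_i)e_1\big)\,a_j(\Delta_j+z_1/c),
\]
with $a_j(t)=-\partial_{T_j}a(t;\bD)$. The kernels $m_{ij}$ are even in
$z_2$ and vanish for $z_1<0$, and $M\one=M(x_2\one)=0$. Let
$\widehat m(\lambda,k)=\int m(z)e^{-\lambda z_1-kz_2}dz$, let $\Mh$ be the
corresponding symbol of $M$, and let $E=\det\Mh$. This is an Evans function
of the kind introduced for Heaviside fields by \citet{Coombes2004}. We call
the wave \emph{stable} if the following conditions hold.
\begin{itemize}
\item[(H1)] $U-\theta$ vanishes exactly at the points $\Delta_i$, with
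$U'(\Delta_i)\neq0$, and $U(+\infty)\ne\theta$.
\item[(H2)] $E(\lambda,\ii\xi)\ne0$ for $\operatorname{Re}\lambda\ge0$,
$\xi\in\RR$ and $(\lambda,\xi)\ne(0,0)$. Near the origin,
$E(\lambda,k)=e_0(\lambda-Dk^2)+O(|\lambda|^2+|k|^4)$ with $e_0\ne0$ and
$D>0$.
\end{itemize}
The matrix $\Mh(0,0)$ then has rank $n-1$, so its adjugate is
$e_0\one\bl^T$ for a left null vector $\bl$. Jacobi's formula and evenness
in $k$ give
\begin{equation}\label{norms}
\bl\cdot\bd=1\ \text{ for }\ \bd=\partial_\lambda\Mh(0,0)\one,\qquad
\bl\cdot\partial_k^2\Mh(0,0)\one=-2D .
\end{equation}
We now exhibit stable waves.

\subsection{Fronts}

\begin{proposition}\label{prop:front}
Let $w=K_0(|z|)/(2\pi)$ and $\gamma>\theta$, and put
$L(y)=(y+\gamma\mu)/[(y+1)(y+\mu)]$. Suppose $c>0$ is the larger of two
distinct roots of $L(c)=2\theta$. Then the front of speed $c$ is stable, and
\[
\bl=\frac1{cK},\qquad D=\frac{K+\theta}{2K},\qquad
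\text{where } K=-\frac c2L'(c)>0 .
\]
\end{proposition}

\begin{proof}
We have $U'=\frac c2e^{-c|\cdot|}*a_1$, where
$a_1(t)=e^{-t}(1+\int_0^te^rQ'(r)dr)$ for $t>0$. The Laplace transform of
$a_1$ is $L$, so $U(s)=\theta e^{cs}$ for $s\le0$. The function $a_1$
changes sign at most once, from positive to negative. Convolution with a
log-concave density preserves this property \citep{Karlin1968}. Hence $U$
rises and then possibly falls, with limit $\gamma>\theta$, which gives (H1).

Let $\varrho=\sqrt{1+\xi^2}$. Since
$\int we^{-\ii\xi z_2}dz_2=e^{-\varrho|z_1|}/(2\varrho)$,
\[
E(\lambda,\ii\xi)=\tfrac c2\big[2\theta-L(y)/\varrho\big],\qquad
y=c(\lambda+\varrho).
\]
Its zeros are the roots of $2\theta\varrho(y+1)(y+\mu)-y-\gamma\mu$. For
$\varrho=1$ these are $c$ and a smaller number. For $\varrho>1$ the
polynomial therefore has positive coefficients in powers of $y-c$, and its
roots have $\operatorname{Re}y<c$. But $\operatorname{Re}\lambda\ge0$ means
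$\operatorname{Re}y\ge c\varrho$. Finally, the leading terms at the origin
are $cK\lambda+\frac c2(K+\theta)\xi^2$.
\end{proof}

These are all the fast advancing fronts of \citet{Shaw2023}, apart from the
saddle node. The number $c/K$ is their response to a global flash.

\subsection{Pulses and General Kernels}

For slow depression we use the usual separation of the front and back of a
pulse \citep{Pinto2001,Faye2013}.

\begin{proposition}\label{prop:pulse}
Let $w\ge0$ satisfy Eq.~\eqref{kernel} with $\int w=1$, and fix $\gamma$ and
$\theta<1/2$. For all sufficiently large $\tau_q$, there is a stable front
if $\gamma>\theta$ and a stable pulse if $\gamma<\theta/(1-\theta)$.
\end{proposition}

\begin{proof}
Let $U_0(s)=\int w(z)(1-e^{-s-z_1/c})_+\,dz$. It is nondecreasing from $0$
to $1$, with $U_0'(0)>0$, and $U_0(0)$ decreases strictly from $1/2$ to $0$
as $c$ increases. Since $|Q'|\le\mu$,
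\[
U(s)=Q(s_+)\big[U_0(s)-U_0(s-\Delta)\big]+O(\mu)
\]
uniformly in $s$, and likewise with $U',U_0'$ in place of $U,U_0$. For a
front we take $\Delta=\infty$. As $\mu\to0$ with $\mu\Delta$ fixed, the
threshold conditions converge to $U_0(0)=\theta$ and, for a pulse,
$Q(\Delta)(1-\theta)=\theta$. These have a nondegenerate solution
$(c,\mu\Delta)$, which persists by a degree argument. On the active interval
$Q$ is at least $\gamma>\theta$ for the front, and at least
$\theta/(1-\theta)-o(1)>\theta$ for the pulse. The approximation of $U$ then
gives (H1).

For $t>0$ we have
\[
a_1(t)=e^{-t}+\int_0^{\min(t,\Delta)}e^{-(t-r)}Q'(r)dr,\qquad
a_2(t)=-Q(\Delta)e^{-(t-\Delta)}H(t-\Delta).
\]
Thus $\Mh_{11}(\lambda,\ii\xi)$ converges with two derivatives, uniformly
for $\operatorname{Re}\lambda\ge0$, to
\[
E_0=\int_{z_1>0}w(z)e^{-z_1/c}\big(1-e^{-\lambda z_1-\ii\xi z_2}\big)dz .
\]
The real part of $E_0$ is positive except at the origin, and $E_0$ satisfies
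(H2). In particular $|E_0|\ge C^{-1}\min(1,|\lambda|+\xi^2)$. So (H2)
survives analytic perturbations that are small in $C^2$, even in $\xi$ and
zero at the origin. This settles the front.

For the pulse, $a_1\le e^{-t}$ everywhere and $a_1\le-\mu/C$ on
$[\Delta/2,\Delta]$, so $\widehat m_{21}(0,0)\le-\mu/C$. Also $m_{22}\le0$
and $U'(\Delta)=\widehat m_{21}(0,0)+\widehat m_{22}(0,0)$. Hence
$|\Mh_{22}|\ge\mu/C$ for $\operatorname{Re}\lambda\ge0$. The entry
$\Mh_{12}$ is $O(e^{-\Delta/C})$ in $C^2$, while $\Mh_{21}$ is
$O(\Delta^2)$. Therefore
$E/\Mh_{22}=\Mh_{11}-\Mh_{12}\Mh_{21}/\Mh_{22}$ is again such a perturbation
of $E_0$.
\end{proof}

\section{Wave Response on the Sheet}

\subsection{General Framework}

Fix a stable wave. Let $J(x,t)=\int_{-\infty}^te^{-(t-t')}I(x,t')dt'$ and
$J[\eta]_i(x)=J(x-c\Delta_ie_1,x_1/c-\eta_i(x))$. The threshold conditions
are exactly
\begin{equation}\label{exact}
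M\eta=N(\eta)+\ep J[\eta].
\end{equation}
Define the filtered stimulus
\[
j^v_i(x,s)=\int_0^\infty e^{-r}S\big(x-c\Delta_ie_1,\,x_1+v(s-r)\big)dr,
\qquad j=j^c .
\]
Both $j^v$ and $\partial_sj^v$ are $\ell$-periodic in $x_1$, vanish for
$|x_2|\ge R$, are $O(e^{-|s|})$ and uniformly continuous, and converge
uniformly as $v\to c$. Outside an \emph{onset layer} $x_1\le C$,
\[
J[\eta]_i(x)=j_i^v\big(x,s_0+\sigma\ep^2x_1-\eta_i(x)\big).
\]
The net drive on a wave that lags the object by a time $s$ is the $C^1$
function
\begin{equation}\label{g}
g(s)=\frac1\ell\int_0^\ell\!\!\int_\RR\bl\cdot j(x,s)\,dx_2\,dx_1 .
\end{equation}
It vanishes for large negative $s$ and decays as $s\to\infty$, so it has a
maximum $g_{\max}\ge0$.

Formally substituting $\eta\approx\psi(X,Y)\one$, with $X=\ep^2x_1$ and
$Y=\ep x_2$, and projecting onto $\bl$ suggests
\begin{equation}\label{HJ}
\psi_X=D\psi_{YY}+\tfrac c2\psi_Y^2+\delta(Y)g(s(X)),\qquad\psi(0,Y)=0 .
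\end{equation}
Here $s(X)=s_0+\sigma X-\nu(X)$ is the lag and $\nu(X)=\psi(X,0)$ is the
phase advance along the path of the object. With $\kappa=c/(2D)$, the
function $Z=e^{\kappa\psi}$ solves $Z_X=DZ_{YY}+\kappa\delta(Y)g(s)Z$.
Duhamel's formula at $Y=0$ gives the \emph{phase equation}
\begin{equation}\label{phase}
e^{\kappa\nu(X)}=1+\kappa\int_0^X
\frac{g\big(s_0+\sigma X'-\nu(X')\big)\,e^{\kappa\nu(X')}}
{\sqrt{4\pi D(X-X')}}\,dX' .
\end{equation}
In terms of the Caputo derivative, it reads
$2\sqrt D\,\partial_X^{1/2}e^{\kappa\nu}=\kappa g(s)e^{\kappa\nu}$.

We will use the Feynman--Kac formula. For continuous $P$, the solution of
$\zeta_X=D\zeta_{YY}+\delta(Y)P(X)\zeta$ is
\begin{equation}\label{FK}
\zeta(X,Y)=\mathbb E_Y\Big[\zeta(0,B_X)
\exp\int_0^XP(X-X')\,d\mathsf L_{X'}\Big].
\end{equation}
Here $B$ is Brownian motion with generator $D\partial_Y^2$ and $\mathsf L$ is
its occupation density at zero. In particular, this evolution preserves
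positivity. When $Y=0$, $\mathsf L_X$ is distributed as $\sqrt{X/(2D)}$
times the modulus of a standard normal variable. Jensen's inequality and the
Gaussian moment generating function therefore give
\begin{equation}\label{apriori}
-C\sqrt X\le\nu(X)\le\sigma_*X+\kappa^{-1}\log2,\qquad
\sigma_*:=\frac{c\,g_{\max}^2}{8D^2}.
\end{equation}
Eq.~\eqref{phase} has a unique local solution by contraction, and
Eq.~\eqref{apriori} makes it global. It determines $Z>0$ and $\psi$.

When $\sigma>0$, put $p=\sqrt{2\sigma/c}$. Every root of $g(s_*)=2Dp$ gives
a solution of the differential equation in Eq.~\eqref{HJ} with constant lag,
\[
\psi^*=\sigma X-p|Y|+s_0-s_*,\qquad Z^*=e^{\kappa\psi^*}.
\]
We have
\begin{equation}\label{diff}
(\partial_X-D\partial_Y^2)(Z-Z^*)=\delta(Y)P^*(X)(Z-Z^*),
\end{equation}
where $P^*$ is the divided difference of
$y\mapsto\kappa y\,g(s_*-\kappa^{-1}\log y)$ between $1$ and
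$e^{\kappa(s_*-s(X))}$. We distinguish two behaviors of Eq.~\eqref{phase}:
\begin{itemize}
\item[] \emph{escape}: $|s(X)|\to\infty$;
\item[] \emph{locking}: $\sigma>0$ and $s(X)\to s_*$, where $g(s_*)=2Dp$ and
$g'(s_*)>0$.
\end{itemize}

\begin{theorem}\label{thm:phase}
Consider a stable front or pulse and a stimulus satisfying
Eqs.~\eqref{stim}--\eqref{input}. Suppose the solution of Eq.~\eqref{phase}
escapes or locks. For all sufficiently small $\ep$, Eq.~\eqref{model} has a
unique solution that equals the plane wave for $t\le0$. Every site crosses
threshold exactly $n$ times, at times $T_i(x)$, and
\begin{equation}\label{uniform}
\sup_{x_1\ge0,\ |x_2|\le R}
\big|T_i(x)-\Delta_i-x_1/c+\nu(\ep^2x_1)\big|\to0\qquad(\ep\to0).
\end{equation}
Moreover, the following hold for $x_1\ge0$.
\begin{itemize}
\item[(a)] In the case of escape,
$|T_i(x)-\Delta_i-x_1/c|\le C(1+\ep^2x_1)^{-1/4}$.
\item[(b)] In the case of locking, the model with the stimulus present at
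all times has a solution whose crossing times satisfy
$T_i^*(x+\ell e_1)=T_i^*(x)+\ell/v$ and, uniformly in $x$,
\[
T_i^*(x)=\Delta_i+\frac{x_1}v+\sqrt{c^{-2}-v^{-2}}\;|x_2|+s_*-s_0+o(1).
\]
Let $\Xi(x)=(c^{-1}-v^{-1})x_1-\sqrt{c^{-2}-v^{-2}}\,|x_2|$. Then
$|T_i-T_i^*|\le Ce^{-\Xi/C}$ where $\Xi\ge0$, and
$|T_i-\Delta_i-x_1/c|\le Ce^{\Xi/C}$ where $\Xi\le0$.
\end{itemize}
\end{theorem}

In case (b), a wedge with half-angle $\arcsin(c/v)$ replaces the plane wave
in an ever wider region. The rest of this section proves the theorem. We
solve Eq.~\eqref{exact} on the whole half-plane $x_1>0$ at once, in a
weighted space adapted to the solution of Eq.~\eqref{HJ}.

\subsection{The Crossing Time Equation}

We measure the deviation of $\eta$ near $x$ from a plane of transverse slope
$r$ by
\[
[\eta;r](x)=\sup_{i,j,z}e^{-b|z|}\,|\eta_j(x-z)-\eta_i(x)+rz_2|,\qquad
[\eta]=[\eta;0].
\]

\begin{lemma}\label{lem:N}
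There is a vector $\bh$ with $\bl\cdot\bh=1$ such that, if $\sup[\eta]$,
$\sup[\eta']$, $|r|$ and $|r'|$ are small enough, then at every point
\begin{align*}
\big|N(\eta)-N(\eta')-\tfrac c2(r^2-r'^2)\bh\big|
\le{}&C\big([\eta;r]+[\eta';r']\big)[\eta-\eta']\\
&+C(|r|+|r'|)\,[\eta-\eta';r-r']+C(|r|+|r'|)^3|r-r'| .
\end{align*}
In particular, $|N(\eta)-N(\eta')|\le C([\eta]+[\eta'])[\eta-\eta']$.
\end{lemma}

\begin{proof}
For the plane $rx_2\one$, the gradient of $a$ in Eq.~\eqref{V} jumps on at
most two lines $z_1/c-rz_2=\text{const}$. Replacing this plane by $\eta$
changes $d(z)$ by at most $C[\eta;r]e^{b|z|}$. The gradient of $a$ changes
by a like amount, except within that distance of the lines, where it remains
bounded. Sum over unit annuli, using Eq.~\eqref{kernel} and
$|z|^{-1/2}\le|z_2|^{-1/2}$. The change in the gradient then has integral at
most $C[\eta;r]$ against $|w(z)|e^{b|z|}$. Thus, with respect to the
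seminorm $[\,\cdot\,](x)$, the linearization of $N$ at $\eta$ is within
$C[\eta;r]$ of that at $rx_2\one$, and the latter has norm at most $C|r|$.
On the jump set, either one-sided gradient may be used.

Integrate along the segment from $(\eta',r')$ to $(\eta,r)$. Up to the first
two error terms, $N(\eta)-N(\eta')$ equals $N(rx_2\one)-N(r'x_2\one)$. Since
$w$ is radial,
\[
N(rx_2\one)=\Theta\big(\sqrt{c^{-2}+r^2}\big)-\Theta(1/c),\qquad
\Theta_i(y)=\int w(z)a(\Delta_i+yz_1;\bD)\,dz .
\]
The same estimate shows that $\Theta'$ is Lipschitz near $1/c$. This proves
the inequality with $\bh=\Theta'(1/c)$. A change of variables gives
$\bh=\bd-c\Mh(0,0)\bD$, so $\bl\cdot\bh=1$.
\end{proof}

\begin{lemma}\label{lem:rec}
Suppose that $\eta$ vanishes for $x_1\le0$ and solves Eq.~\eqref{exact} for
$x_1>0$. If $\ep$ and $\delta_0=\sup[\eta]$ are small enough, then $\eta$
gives the crossing times of the unique solution of Eq.~\eqref{model} that
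equals the plane wave for $t\le0$.
\end{lemma}

\begin{proof}
Let $T$ be the times defined by $\eta$, and put
$u=w*a(t;T(\cdot))+\ep J$. By the estimate in the previous proof,
$u(x,t)-U(t-T_1(x))$ and its time derivative are $O(\delta_0+\ep)$. By (H1),
$u(x,\cdot)-\theta$ has exactly $n$ zeros, uniformly transversal, and the
$i$th is near $T_1(x)+\Delta_i$. So $u$, with the corresponding $q$, solves
Eq.~\eqref{model} as soon as $u(x,T_i(x))=\theta$ for all $x$ and $i$.

We know this for crossings labeled by $x_1>0$. For the others it suffices to
show that $u$ equals the plane wave $u^0$ for $t\le0$. Let
$e=\sup_{i,\,x_1>0}(\eta_i(x)-x_1/c)_+$. Since
$|\eta|\le C\delta_0(1+x_1)$, only the strip $0<x_1\le C\delta_0$
contributes to $e$. For $t\le0$, $a(t;T)$ depends only on the numbers
$\min(T_j,0)$, and hence $|u-u^0|\le C\delta_0e$. At a contributing crossing
this reads $|\theta-U(\Delta_i-\eta_i(x))|\le C\delta_0e$, so
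$\eta_i(x)\le C\delta_0e$ by (H1). Therefore $e\le C\delta_0e$, and $e=0$.

Suppose another solution agrees with ours up to time $t_0$. Let
$e\le Ct_1$ now be the largest difference of the voltages on
$[t_0,t_0+t_1]$. The firing rates differ only where $|u-\theta|\le e$. At
each site this happens for a time at most $Ce$, so the efficacies also
differ by at most $Ce$. It happens only at sites with a crossing within
$Ct_1$ of $t_0$, and these meet each line $x_2=\text{const}$ in a set of
length at most $C(t_1+\delta_0)$. Thus $e\le C(t_1+\delta_0)e$. So $e=0$ for
a small $t_1$ independent of $t_0$, which proves uniqueness.
\end{proof}

From now on we use the slow variables
\[
X=\ep^2x_1,\qquad Y=\tep x_2,
\]
where $\tep=\ep$ for escape and $\tep=\ep(1-c\sigma\ep^2/2)^{1/2}$ for
locking. In the latter case $p\tep=\sqrt{c^{-2}-v^{-2}}$, so
$\Xi=\sigma X-p|Y|$ exactly.

\subsection{Locked Wedges}

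\begin{lemma}\label{lem:wedge}
In the case of locking, there is $b'>0$ such that, for small $\ep$,
Eq.~\eqref{exact} with the stimulus present at all times has a solution on
$\RR^2$ of the form
\[
\eta^*=(\sigma X-p|Y|+s_0-s_\ep)\one-\sigma\ep^2c\bD
+\ep\big(\phi_\infty\operatorname{sgn}(x_2)\one+\phi(x)\big).
\]
Here $s_\ep\to s_*$, $|\phi_\infty|\le C$, and $\phi$ is $\ell$-periodic in
$x_1$ with $|\phi|\le Ce^{-b'|x_2|}$.
\end{lemma}

Here and below we use Wiener's lemma \citep{Gelfand1964}. A multiple of
$\delta$ plus a kernel that is integrable against a submultiplicative weight
has a convolution inverse of the same form, provided its transform is
bounded away from zero on all exponentials dominated by the weight. This
also holds for kernels supported in a half-plane.

\begin{proof}
We first invert $M$ on the cylinder $(\RR/\ell\mathbb Z)\times\RR$. By (H2)
we can choose $b'\le b/2$ so that the origin is the only zero of $E$ with
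$\lambda\in(2\pi\ii/\ell)\mathbb Z$ and $|\operatorname{Re}k|\le b'$.
Wiener's lemma on the lines $\operatorname{Re}k=\pm b'$ gives inverses
$G^\pm$ with $\int e^{\mp b'z_2}|G^\pm|<\infty$. By evenness,
$\Mh(0,k)^{-1}+\one\bl^T/(Dk^2)$ is analytic between the lines, so
$G^+-G^-=-z_2\one\bl^T/(D\ell)$. Hence $\frac12(G^++G^-)$ equals
$-|z_2|\one\bl^T/(2D\ell)$ plus a measure that is integrable against
$e^{b'|z_2|}$. For periodic $f=O(e^{-b'|x_2|})$, convolution therefore
defines a bounded linear map $f\mapsto(\phi_\infty,\phi)$ such that
\begin{equation}\label{cyl}
M\Big(-\frac{\bar f}{2D}|x_2|\one
+\phi_\infty\operatorname{sgn}(x_2)\one+\phi\Big)=f,\qquad
\bar f=\frac1\ell\int_0^\ell\!\!\int_\RR\bl\cdot f\,dx_2\,dx_1 .
\end{equation}

The functions $W^\pm=(\sigma X\mp pY)\one-\sigma\ep^2c\bD$ describe rotated
plane waves, so $N(W^+)=MW^+=MW^-=N(W^-)$. Insert the stated form of
$\eta^*$, with a parameter $s$ in place of $s_\ep$. Eq.~\eqref{exact}
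becomes
\[
M\Big(-\frac{p\tep}\ep|x_2|\one
+\phi_\infty\operatorname{sgn}(x_2)\one+\phi\Big)
=\frac{N(\eta^*)-N(W^\pm)}\ep+J[\eta^*]=:f .
\]
On $\pm x_2\ge0$ we have $[\eta^*-W^\pm]\le C\ep e^{-b'|x_2|}$. By
Lemma~\ref{lem:N}, $f=j(x,s)+o(1)e^{-b'|x_2|}$, and $f$ has Lipschitz
constant $O(\ep)$ in $(\phi_\infty,\phi)$ on bounded sets. The contraction
principle gives $(\phi_\infty,\phi)$ satisfying Eq.~\eqref{cyl}, depending
continuously on $s$ near $s_*$. It remains to solve $\bar f=2Dp\tep/\ep$,
that is, $g(s)=2Dp+o(1)$. Since $g'(s_*)>0$, the intermediate value theorem
gives a root $s_\ep\to s_*$.
\end{proof}

By the first paragraph of the proof of Lemma~\ref{lem:rec}, $\eta^*$ defines
the locked solution in Theorem~\ref{thm:phase}(b).

\subsection{Linear Response}

For a point $\mathsf P=(X,Y)$ let $\|\mathsf P\|=|X|^{1/2}+|Y|$, and use the
same notation for $z$. We introduce weights $\omega_0,\omega_1,\omega_2$ for
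a perturbation, its slope and its source, and a damping rate $\alpha$:
\begin{align*}
\text{escape:}&\quad \omega_k=(1+\|\mathsf P\|)^{-1/2-k},&&\alpha=0;\\
\text{locking:}&\quad \omega_0=\omega_1=\omega_2=e^{-\rho\kappa|\Xi|},
&&\alpha=1 .
\end{align*}
The constant $\rho\in(0,1/2)$ is small, independent of $\ep$, and satisfies
$\rho cp<g'(s_*)$. In both cases $\omega_1^2\le\omega_2\le\omega_1$. Sources
may concentrate on the path of the object, with the profile
\[
\Lambda_\ep(Y)=1+(\ep+|Y|)^{-1/2}+\ep(\ep+|Y|)^{-2}.
\]
Uniformly in $\ep$, this is bounded on $|Y|\ge1$ and integrable on
$|Y|\le1$. We use three terms for families indexed by $\ep$.
\begin{itemize}
\item A scalar measure $F$ on $X>0$ is \emph{admissible} if
$|F|\le C(\Lambda_\ep+\delta(Y))\omega_2$.
\item It is \emph{weakly null} if
$\omega_2(\mathsf P)^{-1}\int F\,\chi(\cdot-\mathsf P)\to0$, uniformly over
all $\mathsf P$ and all $\chi$ supported in the unit disc with
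$\|\chi\|_{C^3}\le1$.
\item A function is \emph{negligible} if it is uniformly bounded and tends
to zero uniformly on $|Y|\ge y$ for each $y>0$.
\end{itemize}
The middle term of $\Lambda_\ep$ ensures that a negligible function is
$o(1)\Lambda_\ep$. Let
$\Gamma_\alpha=H(X)(4\pi DX)^{-1/2}e^{-\alpha X-Y^2/(4DX)}$ and
$\|\Psi\|_*=\sup|\Psi|/\omega_0+\sup|\Psi_Y|/\omega_1$.

\begin{lemma}\label{lem:heat}
If $F$ is admissible, then $\Psi=\Gamma_\alpha*F$ satisfies
$\|\Psi\|_*\le C$, and $\Psi/\omega_0$ is uniformly H\"older continuous. If
$F$ is also weakly null, then
\begin{equation}\label{small}
\Psi/\omega_0\to0\ \text{ uniformly},\qquad
\Psi_Y/\omega_1\ \text{ is negligible}.
\end{equation}
\end{lemma}

\begin{proof}
For $k=0,1$ we have
\[
|\partial_Y^k\Gamma_0(\mathsf P')|\le C\|\mathsf P'\|^{-1-k},\qquad
\sup_Y\int_0^{r^2}|\partial_Y^k\Gamma_0|\,dX\le Cr^{1-k}.
\]
The second bound controls the part of $F$ concentrated near $Y=0$. For
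locking,
$\omega_2(\mathsf P-\mathsf P')\le\omega_2(\mathsf P)e^{C\rho|\mathsf P'|}$,
and the exponential decay of $\Gamma_1$ absorbs this factor. For escape, the
region $2\|\mathsf P'\|\le1+\|\mathsf P\|$ contributes at most
$C(1+\|\mathsf P\|)^{2-k}\omega_2=C\omega_k$ to $\partial_Y^k\Psi$. The rest
contributes $C\omega_k$ by a dyadic sum, because $F$ has mass at most
$Cr^{1/2}$ on $\|\cdot\|\le r$ for $r\ge1$. The same splitting, applied to
differences of translates of $\Gamma_\alpha$, gives H\"older continuity with
any exponent below $1/2$.

For the last assertion, smoothly cut the region $\|\mathsf P'\|\le r$ out of
the kernel. It contributes $O(r)\omega_2$ to $\Psi$. On $|Y|\ge y\ge2r$ it
contributes at most $C_yr\omega_2$ to $\Psi_Y$. A partition of unity splits
the remaining kernel into test functions, whose $C^3$ norms, multiplied by
$\omega_2$, sum to at most $C_r\omega_k(\mathsf P)$. Let $\ep\to0$ and then
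$r\to0$.
\end{proof}

Let $\mathfrak F$ be the Banach space of Borel functions $f:\RR^2\to\RR^n$
that vanish for $x_1\le0$, with norm
$\|f\|=\sup|f|/(\ep^2\Lambda_\ep\omega_2)$. Put
\[
\Psi[f]=\Gamma_\alpha*(\ep^{-2}\bl\cdot f),
\]
where the convolution is taken in the slow variables. Let $M_\alpha$ have
symbol $\Mh(\lambda+\alpha\ep^2,k)$. The next lemma says that the linear
response of the network is that of the heat equation, up to an error smaller
than the slope of the wave away from $Y=0$.

\begin{lemma}\label{lem:green}
The operator $M_\alpha$ has an inverse whose kernel is supported in
$z_1\ge0$. For $f\in\mathfrak F$, the functions $\varphi=M_\alpha^{-1}f$ and
$\Psi=\Psi[f]$ satisfy, at every point,
\[
|\varphi-\Psi\one|+[\varphi;\tep\Psi_Y]\le C\ep\vartheta\,\omega_1\|f\|,
\qquad \vartheta=\ep^{1/4}+(1+|x_2|)^{-1}.
\]
\end{lemma}

Note that $\vartheta$ is negligible.

\begin{proof}
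Fix a small $c_0>0$. By (H2) and the Riemann--Lebesgue lemma,
$|E|\ge C^{-1}\min(1,|\lambda|+|k|^2)$ on the set
$\operatorname{Re}\lambda\ge\lambda_0$,
$|\operatorname{Re}k|\le c_0\sqrt{\lambda_0}$, uniformly for small
$\lambda_0>0$. Wiener's lemma on the half-plane gives an inverse $G$ of $M$,
supported in $z_1\ge0$ and integrable against
$e^{-\lambda_0z_1+c_0\sqrt{\lambda_0}|z_2|}$. The inverse of $M_\alpha$ is
$e^{-\alpha\ep^2z_1}G$. In the original variables, $\Psi$ is the convolution
of $\bl\cdot f$ with $e^{-\alpha\ep^2z_1}\tilde\Gamma$, where $\tilde\Gamma$
is the heat kernel with diffusivity $\tilde D=D\ep^2/\tep^2$.

We claim that, for real $k_0$ with $|k_0|\le c_0\sqrt{\lambda_0}$, and
$|\tilde D-D|\le C\lambda_0$,
\begin{equation}\label{split}
e^{-\lambda_0z_1-k_0z_2}(G-\tilde\Gamma\one\bl^T)=\mc K_1+\mc K_2,\quad
|\mc K_1|\le\frac C{(1+\|z\|)^3},\quad\int(1+|z|)^5|\mc K_2|\le C .
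\end{equation}
The Fourier transform of the left side is
\[
\frac{(\lambda-\tilde Dk^2)\operatorname{adj}\Mh-E\,\one\bl^T}
{(\lambda-\tilde Dk^2)E},\qquad
(\lambda,k)=(\lambda_0,k_0)+\ii\xi,\quad\xi\in\RR^2 .
\]
Near the origin, the numerator is analytic and $O((|\lambda|+|k|^2)^2)$,
while each factor of the denominator is comparable in modulus to
$|\lambda|+|k|^2$. So the derivative
$\partial_{\xi_1}^i\partial_{\xi_2}^j$ of the quotient is
$O(\|\xi\|^{-2i-j})$. Multiply by a fixed cutoff near $\xi=0$ and decompose
into the shells $\|\xi\|\approx2^{-i}$. Integration by parts bounds the
resulting kernel $\mc K_1$ by
$C\sum_{i\ge0}2^{-3i}(1+2^{-i}\|z\|)^{-4}\le C(1+\|z\|)^{-3}$.

Away from the origin $\Mh$ is invertible. Wiener's lemma with the weight
$(1+|z|)^5$, applied to $\Mh\Mh^*$ plus a nonnegative bump at the origin,
shows that the remaining part of $\Mh^{-1}$ has a kernel of type $\mc K_2$.
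The bound is uniform because inversion is continuous. The remaining part of
the heat kernel is $O(\|z\|^{-1})$ near zero and rapidly decreasing. This
proves Eq.~\eqref{split}.

For escape, take $k_0=0$ and let $\lambda_0\to0$. For locking, take
$\lambda_0=\ep^2/2$ and $k_0=\pm c_0\sqrt{\lambda_0}$. The kernel of
$f\mapsto\varphi-\Psi\one$ is then bounded as in Eq.~\eqref{split}. For
locking it carries the extra factor
$e^{-\ep^2z_1/2-c_0\ep|z_2|/\sqrt2}$, which absorbs the variation of the
weight. Now
\[
|f|\le C\big(\ep^{3/2}+\ep(1+|x_2|)^{-2}\big)\omega_2\|f\|,\qquad
\int(1+\|z\|)^{-3}dz_1\le C(1+|z_2|)^{-1}.
\]
Convolution with $\mc K_2$ preserves the first bound. Splitting as in
Lemma~\ref{lem:heat}, convolution with $\mc K_1$ gives at most
$C(\ep^{3/2}|\log\ep|+\ep(1+|x_2|)^{-1})\omega_1\|f\|$. For escape, a factor
$\log(2+\|\mathsf P\|)$ has been absorbed by passing from $\omega_2$ to
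$\omega_1$. This bounds $|\varphi-\Psi\one|$, and hence also
$[\varphi-\Psi\one]$.

Finally, $\Psi(x-z)-\Psi(x)+z_2\partial_{x_2}\Psi(x)$ is the convolution of
$\bl\cdot f$ with the corresponding Taylor remainder of
$e^{-\alpha\ep^2z_1'}\tilde\Gamma(z')$. This remainder is locally integrable
and is $O((1+|z|)^2\|z'\|^{-3})$ for $\|z'\|\ge C(1+|z|)$. It therefore
obeys bounds of the kind just used, with a constant that is at most a
polynomial in $|z|$ times $e^{C\ep|z|}$. The factor $e^{-b|z|}$ absorbs that
constant.
\end{proof}

\subsection{The Reduced Problem}

For escape, put $\bar\eta=0$ and $\bar\psi=0$. For locking, choose a smooth
function $\chi(X,Y)$ with bounded derivatives that equals $0$ where
$\Xi\le1$ and $1$ where $\Xi\ge2$, and put $\bar\eta=\chi\eta^*$ and
$\bar\psi=\chi\psi^*$. In both cases let
\[
\Psi_0=\psi-\bar\psi,\qquad \bar s(X)=s_0+\sigma X-\bar\psi(X,0).
\]

\begin{lemma}\label{lem:limit}
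We have $\|\Psi_0\|_*<\infty$. For admissible $F$, the linearized problem
\begin{equation}\label{lin}
\Psi_X=D\Psi_{YY}+c\psi_Y\Psi_Y-\delta(Y)g'(s(X))\Psi+F,\qquad\Psi(0,Y)=0,
\end{equation}
has a solution, linear in $F$, with $\|\Psi\|_*\le C$.
\end{lemma}

\begin{proof}
The substitution $\zeta=Z\Psi$ turns Eq.~\eqref{lin} into
\begin{equation}\label{zeta}
\zeta_X-D\zeta_{YY}=\delta(Y)P(X)\zeta+\tilde F,\qquad\zeta(0,Y)=0,
\end{equation}
with $P=\kappa g(s)-g'(s)$ and $\tilde F=ZF$. This is solved through a
weakly singular Volterra equation for $\zeta(X,0)$.

\emph{Escape.} Since $g(s(X))\to0$, Eq.~\eqref{FK} gives $\nu=o(X)$. Hence
$s\sim\sigma X$, and $P$ and $g(s)Z(X,0)$ decay exponentially.
Lemma~\ref{lem:heat} gives $\|Z-1\|_*<\infty$. As $Z$ is positive and
continuous, it is bounded above and below, and $\|\psi\|_*<\infty$. The
integral $\int_{X_1}^X|P(X')|(X-X')^{-1/2}dX'$ is uniformly small for large
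$X_1$, so $\zeta(X,0)$ is bounded. The right side of Eq.~\eqref{zeta} is
thus admissible, and Lemma~\ref{lem:heat} applies again.

\emph{Locking.} Both $Z$ and $1+Z^*$ solve the heat equation on $Y\ne0$.
Their ratio is bounded above and below on $X=0$ and on $Y=0$, hence
everywhere. It follows that $Z\omega_0$ is comparable to
\[
\Omega=(Z^*)^\rho+(Z^*)^{1-\rho}.
\]
We claim that solutions of Eq.~\eqref{zeta} satisfy
$|\zeta|+|\zeta_Y|\le C\Omega$ whenever $P$ is continuous,
$P\to cp-g'(s_*)$, and $|\tilde F|\le C(\Lambda_\ep+\delta)\Omega$. For any
exponent $r$,
\[
(\partial_X-D\partial_Y^2-\delta P)(Z^*)^r
=\big[r(1-r)\kappa\sigma+(rcp-P)\delta\big](Z^*)^r .
\]
On $Y=0$ the term with $r=1-\rho$ dominates for large $X$, and
$(1-\rho)cp-P\to g'(s_*)-\rho cp>0$. So there is $X_1$ such that
\[
(\partial_X-D\partial_Y^2-\delta P)\Omega\ge C^{-1}(1+\delta)\Omega
\qquad\text{for }X\ge X_1 .
\]
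Since $\log\Omega$ is Lipschitz, there is a large $\bar\alpha$ for which
convolution with $\Gamma_{\bar\alpha}$ or
$|\partial_Y\Gamma_{\bar\alpha}|$ maps $(\Lambda_\ep+\delta)\Omega$ to
$O(\Omega)$. The function $\zeta-\Gamma_{\bar\alpha}*\tilde F$ thus solves
Eq.~\eqref{zeta} with a source bounded by $C(1+\delta)\Omega$. It is
$O(\Omega)$ for $X\le X_1$ by the Volterra equation, and for $X\ge X_1$ by
positivity. The bound on $\zeta_Y$ follows from
$\zeta=\Gamma_{\bar\alpha}*(\bar\alpha\zeta+\delta P\zeta+\tilde F)$. This
proves the claim.

Apply it first to $\zeta=Z-1-\min(X,1)Z^*$. For $X\ge1$, Eq.~\eqref{diff}
gives Eq.~\eqref{zeta} with $P=P^*$ and $\tilde F=\delta P^*$, and
$P^*\to\kappa g(s_*)-g'(s_*)=cp-g'(s_*)$. For $X\le1$ the source is
$O((1+\delta)\Omega)$. Thus $Z-1-Z^*$ and its $Y$ derivative are
$O(Z\omega_0)$. Taking logarithms, separately where $\Xi\ge2$, where
$\Xi\le1$ and in between, gives $\|\Psi_0\|_*<\infty$. In particular
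$|Z_Y|\le CZ$. Applying the claim to $\zeta=Z\Psi$ finishes the proof.
\end{proof}

\subsection{Validity of the Phase Equation}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We use the following averaging property. Suppose $k(x,X)$ is
$\ell$-periodic in $x_1$ and vanishes for $|x_2|\ge R$, and
$k/\omega_2(X,0)$ is bounded and uniformly continuous in $X$. Then
\begin{equation}\label{avg}
\ep^{-1}k(x,\ep^2x_1)-\delta(Y)\frac1\ell\int_0^\ell\!\!\int_\RR
k(x',X)\,dx'\quad\text{is weakly null}.
\end{equation}
To see this, freeze $X$ and the test function on each period cell. The rate
depends only on the bound and the modulus of continuity.

\emph{Step 1: the residual.} On $x_1>0$ define
\[
\mc R=N(\bar\eta)+\ep J[\bar\eta]-M\bar\eta,\qquad
\mc R_0=\tfrac c2\bar\psi_Y^2+\delta g(\bar s)
-(\partial_X-D\partial_Y^2)\bar\psi .
\]
We claim that $\|\mc R\|\le C$ and that $\ep^{-2}\bl\cdot\mc R-\mc R_0$ is
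weakly null. For escape this follows from Eq.~\eqref{avg}, since the onset
layer has vanishing mass.

For locking, $\mc R_0$ vanishes on $|\Xi|\ge3$. Near a point of that region,
$\bar\eta$ coincides with $\eta^*$ or $0$ out to a distance
$|\Xi|/(C\ep)$, and that function solves Eq.~\eqref{exact} at the point. So
$\mc R=O(e^{-|\Xi|/(C\ep)})$ there. Within any bounded distance of the set
$|\Xi|\le3$, the weights are comparable to one. Lemma~\ref{lem:wedge} shows
that, everywhere,
\begin{equation}\label{base}
\bar\eta-\bar\psi\one\to0\ \text{ uniformly},\qquad
\ep^{-1}[\bar\eta;\tep\bar\psi_Y]\ \text{ is negligible}.
\end{equation}
By Lemma~\ref{lem:N}, $\ep^{-2}N(\bar\eta)-\frac c2\bar\psi_Y^2\bh$ is
negligible. The input term is covered by Eq.~\eqref{avg}. Taylor's formula
and $M\one=M(x_2\one)=0$ give $M\bar\eta=O(\ep^2+\ep e^{-b'|x_2|})$. To find
the weak limit of $\ep^{-2}\bl\cdot M\bar\eta$, move $M$ onto the test
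function and expand it. By Eqs.~\eqref{norms} and \eqref{base}, the limit is
$(\partial_X-D\partial_Y^2)\bar\psi$. This proves the claim.

\emph{Step 2: a fixed point problem.} We have
$M_\alpha=M+\alpha\ep^2\mc B$, where $\mc B$ has the kernel
$\ep^{-2}(1-e^{-\ep^2z_1})m(z)$ and $\mc B\one\to\bd$. Put
$\eta=\bar\eta+\varphi$ with $\varphi=M_\alpha^{-1}f$. Then $\eta$ vanishes
for $x_1\le0$, and it solves Eq.~\eqref{exact} for $x_1>0$ if, there,
\[
f=\mc F(f):=\mc R+N(\eta)-N(\bar\eta)
+\ep\big(J[\eta]-J[\bar\eta]\big)+\alpha\ep^2\mc B\varphi .
\]
The leading part of $\mc F(f)$ is $\mc H(\Psi[f])$, where
\[
\mc H(\Psi)=\mc R
+\tfrac c2\ep^2\big[(\bar\psi_Y+\Psi_Y)^2-\bar\psi_Y^2\big]\bh
+\ep\big[j(x,\bar s-\Psi(X,0))-j(x,\bar s)\big]+\alpha\ep^2\Psi\bd .
\]
More precisely, $\mc E(f)=\mc F(f)-\mc H(\Psi[f])$ vanishes at $f=0$, and we
claim that it has Lipschitz constant $o(1)$ on bounded subsets of
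$\mathfrak F$.

Take $f,f'$ in such a set. For the terms in $N$, apply Lemma~\ref{lem:N}
with $r=\tep(\bar\psi_Y+\Psi[f]_Y)$ and the corresponding $r'$. By
Lemma~\ref{lem:green} and Eq.~\eqref{base}, the error is
$\ep^2\omega_2\|f-f'\|$ times a negligible function. For escape, this uses
that both factors in each product carry $\omega_1$. For the term in $\mc B$,
Lemma~\ref{lem:green} gives an error $o(\ep^2)\omega_2\|f-f'\|$.

The input terms are supported in $|x_2|\le R$, where
$\ep\le C\ep^2\Lambda_\ep$. There
$M_\alpha^{-1}f=\Psi[f](X,0)\one+O(\ep)\omega_1\|f\|$, and likewise for
$f-f'$. The uniform continuity and convergence of $\partial_sj^v$ make the
error $o(\ep)\omega_2\|f-f'\|$. For escape, the decay
$\partial_sj^v=O(e^{-|\sigma|X})$ converts $\omega_0$ into $\omega_2$. In
the onset layer, $\Psi[f-f']=o(1)\|f-f'\|$ by H\"older continuity, and the
same bound follows because $J$ and $j$ are Lipschitz in time. This proves
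the claim.

The map $\mc H$ is differentiable from the norm $\|\cdot\|_*$ into
$\mathfrak F$. On bounded sets, $\mc H'$ is bounded and uniformly
continuous, uniformly in $\ep$. Negligible functions are $o(1)\Lambda_\ep$,
so any family $\Psi$ satisfying Eq.~\eqref{small} has
\begin{equation}\label{insens}
\|\mc H(\Psi_0+\Psi)-\mc H(\Psi_0)\|+\|\mc H'(\Psi_0)\Psi\|
+\|\mc H'(\Psi_0+\Psi)-\mc H'(\Psi_0)\|\to0 .
\end{equation}

\emph{Step 3: an approximate solution.} Let $f_0=\mc H(\Psi_0)$, which is
bounded in $\mathfrak F$ by Lemma~\ref{lem:limit}. By Eq.~\eqref{HJ},
$\Psi_0=\Gamma_\alpha*F_0$ for the admissible source
\[
F_0=\mc R_0+\tfrac c2(\psi_Y^2-\bar\psi_Y^2)
+\delta\big(g(s)-g(\bar s)\big)+\alpha\Psi_0 .
\]
In particular $\Psi_0/\omega_0$ is uniformly continuous. Step 1,
Eq.~\eqref{avg} and $\bl\cdot\bh=\bl\cdot\bd=1$ show that
$\ep^{-2}\bl\cdot f_0-F_0$ is weakly null. So $\Psi[f_0]-\Psi_0$ satisfies
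Eq.~\eqref{small}, and Step 2 gives $\|\mc F(f_0)-f_0\|\to0$.

\emph{Step 4: the linearization.} Let $\mc Lf=\mc H'(\Psi_0)\Psi[f]$. Given
$e\in\mathfrak F$ with $\|e\|\le1$, let $\Psi^e$ solve Eq.~\eqref{lin} with
$F=\ep^{-2}\bl\cdot e$, and put $f=e+\mc H'(\Psi_0)\Psi^e$. Then
\[
\Psi[f]-\Psi^e=\Gamma_\alpha*\Big(\big[\delta g'(s)
-\ep^{-1}\bl\cdot\partial_sj(x,s)\big]\Psi^e(X,0)\Big).
\]
By Lemmas~\ref{lem:limit} and \ref{lem:heat}, the functions
$\Psi^e/\omega_0$ are uniformly bounded and H\"older continuous. By
Eq.~\eqref{avg}, the difference above satisfies Eq.~\eqref{small} uniformly
in $e$. Hence
\[
(1-\mc L)f=e-\mc H'(\Psi_0)\big(\Psi[f]-\Psi^e\big)=e+o(1).
\]
A Neumann series now gives a right inverse $\mc S$ of $1-\mc L$ that is
bounded uniformly in $\ep$.

\emph{Step 5: conclusion.} The function $f=f_0+\mc Se$ is a fixed point of
$\mc F$ if
\[
e=\mc F(f_0+\mc Se)-f_0-\mc L\mc Se .
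\]
The right side is $o(1)$ at $e=0$. By Step 2 and Eq.~\eqref{insens}, its
Lipschitz constant is at most $1/2$ on a small ball whose radius does not
depend on $\ep$. So there is a solution with $\|e\|\to0$. By
Lemma~\ref{lem:green} and Step 3,
\[
\eta=\bar\eta+\Psi_0\one+o(1)\omega_0,\qquad\sup[\eta]\le C\ep .
\]
Lemma~\ref{lem:rec} identifies $\eta$ with the solution of
Eq.~\eqref{model}. By Eq.~\eqref{base}, $\eta-\psi\one\to0$ uniformly. Since
$\psi_Y$ is bounded and $\nu$ is uniformly continuous, this gives
Eq.~\eqref{uniform}. Parts (a) and (b) follow from
$|\eta-\bar\eta|\le C\omega_0$ and Lemma~\ref{lem:wedge}.
\end{proof}

\section{Entrainment to Persistent and Flashing Stimuli}

We say that the wave is \emph{entrained} if its lag $T_1(x_1,0)-x_1/v+s_0$
behind the object stays bounded as $x_1\to\infty$. Theorem~\ref{thm:phase}
reduces this question to Eq.~\eqref{phase}, which we now analyze.

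\subsection{The Entrainment Boundary}

\begin{theorem}\label{thm:law}
Consider a stable front or pulse and a stimulus satisfying
Eqs.~\eqref{stim}--\eqref{input}. Let $\sigma_*=c\,g_{\max}^2/(8D^2)$.
\begin{itemize}
\item[(a)] Let $\sigma<0$ or $\sigma>\sigma_*$, and let $s_0$ be arbitrary.
For all sufficiently small $\ep$, the wave is not entrained, and it returns
to the plane wave as in Theorem~\ref{thm:phase}(a).
\item[(b)] Let $0<\sigma<\sigma_*$, and let $s_*$ be the smallest root of
$g(s)=2D\sqrt{2\sigma/c}$. Suppose $g'(s_*)\ne0$, which holds for almost
every such $\sigma$, and let $s_0\le s_*$. For all sufficiently small $\ep$,
the wave is entrained with asymptotic lag $s_*+o(1)$, and it converges to
the wedge of Theorem~\ref{thm:phase}(b).
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Eq.~\eqref{apriori}, $s\to-\infty$ if $\sigma<0$, and $s\to+\infty$
if $\sigma>\sigma_*$. In both cases the solution escapes.

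(b) Since $s_0\le s_*$, we have $Z\ge Z^*$ at $X=0$. By Eqs.~\eqref{diff}
and \eqref{FK} this persists, so $s(X)\le s_*$. Rewrite Eq.~\eqref{phase} as
\[
e^{-\kappa s(X)}=e^{-\kappa(s_0+\sigma X)}
+\int_0^X\frac{\kappa e^{-\kappa\sigma(X-X')}}{\sqrt{4\pi D(X-X')}}\,
g(s(X'))e^{-\kappa s(X')}dX' .
\]
The kernel has total mass $1/(2Dp)$. The function $g(s)e^{-\kappa s}$ is
bounded, because $g$ vanishes for large negative $s$. Hence
$\underline s=\liminf s(X)$ is finite, and
\[
e^{-\kappa\underline s}\le\max_{\underline s\le s\le s_*}
\frac{g(s)}{2Dp}\,e^{-\kappa s}.
\]
Since $g<2Dp$ to the left of $s_*$, this is impossible if
$\underline s<s_*$. Therefore $s(X)\to s_*$. At the smallest root $g'\ge0$,
so $g'(s_*)>0$ and the solution locks. The exceptional $\sigma$ correspond
to critical values of the $C^1$ function $g$, which form a null set by
Sard's theorem.
\end{proof}

In terms of speeds, the range of entrainment is, to leading order,
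\begin{equation}\label{law}
0<v-c<\frac{c^3g_{\max}^2}{8D^2}\,\ep^2 .
\end{equation}

\subsection{Front Entrainment}

For the fronts of Proposition~\ref{prop:front}, all the constants are
explicit. Let
\[
\bar S(s)=\frac1\ell\int_0^\ell\!\!\int_\RR S(x,x_1+cs)\,dx_2\,dx_1,\qquad
A=\max_s\int_0^\infty e^{-r}\bar S(s-r)\,dr .
\]
Then $g_{\max}=A/(cK)$, and Eq.~\eqref{law} becomes
\begin{equation}\label{frontlaw}
0<v-c<\frac c2\Big(\frac{\ep A}{K+\theta}\Big)^2 .
\end{equation}
If $\bar S$ is nonnegative and unimodal, there are no exceptional speeds.
Indeed, $cKe^sg'(s)=\int_{-\infty}^se^r\,d\bar S(r)$ rises and then falls.
So $g'$ is positive on a single interval, over which $g$ climbs from $0$ to
$g_{\max}$.

Consider a moving rectangle of unit intensity, with width $\Delta_x$ along
its path and length $W$ across it. For continuous profiles, $A$ approaches
$W(1-e^{-\Delta_x/c})$ as the edges are made steeper. The boundary found by
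\citet{Shaw2023} on the line, and the corresponding boundary on the sheet,
are therefore
\[
v-c=\ep\,\frac cK\big(1-e^{-\Delta_x/c}\big)\qquad\text{and}\qquad
v-c=\ep^2\,\frac{cW^2\big(1-e^{-\Delta_x/c}\big)^2}{2(K+\theta)^2}.
\]
For $\theta=0.1$, $\gamma=0.2$ and $\tau_q=20$, we have $c=3.75$ and
$K\approx0.074$. For large $\Delta_x$ the two expressions are then about
$51\ep$ and $62W^2\ep^2$. If the rectangle is instead flashed for a fraction
$T_{\rm on}/T$ of each period, then $A$ approaches $WT_{\rm on}/T$ for large
$\Delta_x$. The range of entrainment to apparent motion is thus quadratic in
the duty cycle, whereas on the line it is linear.

\section{Discussion}

We have determined, to leading order in its amplitude, which speeds a
localized stimulus can impose on a stable plane wave in a neural field with
synaptic depression. On a line, an input shifts the wave as a whole. On a
sheet, the shift diffuses along the wavefront, and this leakage gives the
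phase equation its memory. To keep up with an object, the wave must tilt its
flanks by an angle of order $\sqrt{v-c}$. An input of amplitude $\ep$ can
only sustain a corner of angle $O(\ep)$. Balancing the two gives
Eq.~\eqref{law}.

This leads to predictions that distinguish the sheet from the line. The
contrast needed for tracking grows like the square root of the excess speed.
The range of tracked speeds grows like the square of the object's length and
of the duty cycle of its flashes. The entrained wave marks the position of
the object by its apex and the speed by its angle. Objects with a fixed
negative speed offset $\sigma$ are not tracked, even when the input is
inhibitory.

Our results are asymptotic in $\ep$ for a fixed stimulus shape, initial lag
and $\sigma$. They do not decide the borderline values $\sigma=0$ and
$\sigma=\sigma_*$, or degenerate lags. When $0<\sigma<\sigma_*$ and
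$s_0>s_*$, one must first solve Eq.~\eqref{phase} to know which case of
Theorem~\ref{thm:phase}, if either, applies. For pulses, we verified
stability only when depression is slow. Comparing the two boundaries
suggests that the linear law returns for objects longer than $\ep^{-1/2}$,
but we have not proved this crossover. Smooth firing rates would require a
replacement for the crossing time equation. Curved initial waves and curved
object paths could be approached by combining the present estimates with
planar interface methods \citep{Coombes2012}.

\end{document}
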